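# The maximal strongly orthogonal rank of tensors of given rank: sharp asymptotics, and exact values in high order

Claude

*Autonomous unpublished manuscript*

**Abstract** A shortest strongly orthogonal decomposition of a real tensor can be much longer than a rank decomposition. This article measures the gap. For each fixed order $k\ge3$, the largest strongly orthogonal rank of an $n\times\cdots\times n$ tensor of rank at most $r$ is asymptotically equal, as $\min\{n,r\}\to\infty$, to the value of an explicit extremal problem on intersections of sets. For $n\ge r$ it is $(\gamma_k+o(1))r^k$, where $\gamma_k>0$ is the limiting density of that problem. Thus, in the worst case, cancellations between rank one terms save only lower order terms. For $r\ge2$, order $k\ge2r^5$ and dimensions at least $r$, the strongly orthogonal rank of almost every rank $r$ tensor is determined exactly, and all optimal decompositions come from QR factorizations of the factor matrices with permuted columns. For order three and dimensions at least $r$, an explicit choice of permutations is within a factor $16/9$ of the optimum for almost every rank $r$ tensor, and is optimal for these tensors when $r\le3$.

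**Keywords** Strongly orthogonal rank · Tensor rank · Sparse core · QR factorization · Transcendence degree

**Mathematics Subject Classification** 15A69 · 05D05 · 90C26

## 1 Introduction

The singular value decomposition writes a matrix of rank $r$ with $r$ nonzero coordinates in suitable orthonormal bases. For a tensor of order $k\ge3$, orthonormal bases have a price. The least number of nonzero coordinates, over all choices of one orthonormal basis in each mode, is the *strongly orthogonal rank* $\operatorname{rank}_{\rm SO}$, and it usually exceeds the rank.

The notion goes back to Franc [5], and was developed by Leibovici and Sabatier [12] and Kolda [9]. Its complex analogue appears in generalized Schmidt decompositions [1,3]. Hu [8] formulated its computation as an $l_0$ minimization over orthogonal groups, and designed an augmented Lagrangian method for the $l_1$ surrogate. Weaker and stronger orthogonality requirements are studied in [18] and [16], respectively.

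Three questions motivate this work. The first is the size of the price. Let $M_k(n,r)$ be the largest strongly orthogonal rank of a tensor of rank at most $r$ in $\otimes^k\mathbb R^n$, and let $\nu=\min\{n,r\}$. The upper bound of [7] gives $M_k(n,r)\le\nu^k-k\nu(\nu-1)/2$. For $n\ge r$, a parameter count gives a lower bound of order only $kr^2$. We are not aware of a determination of the leading term for any $k\ge3$.

The second question is where the zeros of a sparse core come from. A coordinate of a sum of $r$ rank one tensors vanishes either because every summand vanishes there, or because the summands cancel. Cancellation can be very effective. For $k=2$ it produces a diagonal core. The addition tensor of $(\mathbb Z/2)^d$ has rank $r=2^d$ and fully dense rank one terms, yet only $r^2$ of its $r^3$ entries are nonzero. A sharp lower bound has to control such effects in all orthonormal bases at once.

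The third question is optimality in computations. The method of [8] always returns a strongly orthogonal decomposition, but it does not tell whether a shorter one exists.

Our results are the following.

(1) For fixed $k\ge3$ and all $n,r$,
$$M_k(n,r)=\big(1-O(\nu^{-1/8})\big)\,\sigma_k(n,r)$$
(Theorem 3.3). Here $\sigma_k(n,r)$ is the least number of $k$-tuples with nonempty intersection, with one set from each of $k$ families of subsets of $\{1,\dots,r\}$, when each family consists of sets of sizes $r,r-1,\dots,r-\nu+1$. A decomposition of length at most $\sigma_k(n,r)$ is obtained from the factor matrices and optimal families by linear algebra.

(2) If $r\ge2$, $k\ge2r^5$ and all dimensions are at least $r$, then the $l_0$ problem of [8] is solved exactly for almost every rank $r$ tensor (Theorem 4.2). For fixed $r\ge3$, its optimal value is asymptotic to $r\,(r!)^{k/r}$ as $k\to\infty$.

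(3) For $k=3$ and dimensions at least $r$, almost every rank $r$ tensor has strongly orthogonal rank between $r^3/6$ and $8r^3/27+O(r^2)$. The value is exactly $5$ for $r=2$ and $13$ for $r=3$ (Theorem 5.1).

The main tool is Lemma 3.2, which bounds cancellations for arbitrary factor matrices. Several ingredients have precedents. Triangularizing two factor matrices in opposite orders underlies the simultaneous Schur method [4]. Algebraic independence is a standard device for lower bounds on matrix rigidity [14]. Our use of first and last nonzero positions is akin to the slice rank argument of Sawin and Tao [17], and conditioning on a random sample of rows was suggested by correlation rounding [15]. Appendix C uses the second fundamental form, a classical tool in the geometry of tensors (cf. [10]).

Section 2 gives the construction and the algebraic facts that are needed. Sections 3, 4 and 5 prove (1), (2) and (3), and Sect. 5 also revisits the experiments of [8]. Section 6 lists what remains open. Three technical proofs are placed in the appendices.

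## 2 Preliminaries

All tensors are real and have order $k\ge3$. We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_0$ counts nonzero entries. Put $\rho=(r!)^{1/r}$, so that $r/e\le\rho\le r$.

### 2.1 Factor matrices and cores

For $A_j\in\mathbb R^{n_j\times r}$ with columns $\mathbf a_{j,1},\dots,\mathbf a_{j,r}$, let
$$[\![A_1,\dots,A_k]\!]=\sum_{i=1}^r\mathbf a_{1,i}\otimes\cdots\otimes\mathbf a_{k,i}.$$
By [8, Proposition 2.1],
$$\operatorname{rank}_{\rm SO}[\![A_1,\dots,A_k]\!]=\min_{U_j\in\mathbb O(n_j)}\big\|[\![U_1A_1,\dots,U_kA_k]\!]\big\|_0. \tag{1}$$
The orthogonal groups are compact, so each set $\{\operatorname{rank}_{\rm SO}\le s\}$ is closed. Hence $M_k(n,r)$ is attained on a nonempty open set of factor matrices, and it is also the maximum over tensors of border rank at most $r$.

When all $n_j\ge r$, we call $(A_1,\dots,A_k)$ *generic* if the $kr(r+1)/2$ entries on and above the diagonals of the Gram matrices $A_j^{\mathsf T}A_j$ are algebraically independent over $\mathbb Q$. This holds outside a set of Lebesgue measure zero, which is the meaning of "almost every" above. Genericity is preserved by $A_j\mapsto U_jA_j$, and it implies that each $A_j$ has rank $r$.

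### 2.2 Zero patterns

An *$(n,r)$-pattern* is a collection of sets $R_{j,a}\subseteq[r]$, for $j\in[k]$ and $a\in[n]$, with
$$|R_{j,a}|=\max\{r-a+1,0\}.$$
Its *cost* is the number of $(a_1,\dots,a_k)\in[n]^k$ with $R_{1,a_1}\cap\cdots\cap R_{k,a_k}\ne\emptyset$. Let $\sigma_k(n,r)$ be the least cost. For $n\ge r$ it does not depend on $n$, and we write $\sigma_k(r)$.

**Proposition 2.1** (Realization of Patterns) *For all $n$ and $r$, $M_k(n,r)\le\sigma_k(n,r)$.*

*Proof* Fix $A_j\in\mathbb R^{n\times r}$ and a pattern. For $a=n,n-1,\dots,1$, choose row $a$ of $U_j$ to be a unit vector orthogonal to the $n-a$ rows already chosen and to all $\mathbf a_{j,i}$ with $i\notin R_{j,a}$. These are at most $(n-a)+(a-1)<n$ linear conditions. Then $U_j$ is orthogonal and row $a$ of $U_jA_j$ is supported in $R_{j,a}$. The core in (1) vanishes wherever the corresponding sets have empty intersection. □

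Permutations $\pi_1,\dots,\pi_k$ of $[r]$ define the pattern $R_{j,a}=\{i:\pi_j(i)\ge a\}$. For any dimensions $n_j\ge r$, it is realized by a QR factorization of $A_j$ with column $i$ placed in position $\pi_j(i)$. The least cost of such a pattern is
$$\tau_k(r)=\min_{\pi_1,\dots,\pi_k}\Big|\bigcup_{i=1}^r[\pi_1(i)]\times\cdots\times[\pi_k(i)]\Big|\ \ge\ \sigma_k(r). \tag{2}$$

### 2.3 Products of support sizes

Call a vector $s$ of $r$ positive integers *admissible* if $\sum_{i\in J}s_i\ge|J|(|J|+1)/2$ for all $J\subseteq[r]$. Define
$$\eta=\log\tfrac32\quad(r=2),\qquad \eta=\log\frac{(r-1)^2}{r(r-2)}\quad(r\ge3).$$
Then $r^{-2}\le\eta\le\log(1+1/r)$, and $\eta\ge(r-1)^{-2}$ for $r\ge3$.

**Lemma 2.2** *Let $r\ge2$. An admissible vector is either a permutation of $(1,\dots,r)$ or satisfies $\prod_is_i\ge e^\eta\,r!$.*

The proof is in Appendix A.

**Proposition 2.3** (Limiting Density) *For all $n$ and $r$, $\sigma_k(n,r)\ge(\nu/e)^k$. Moreover,*
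$$\gamma_k:=\lim_{r\to\infty}\frac{\sigma_k(r)}{r^k}=\inf_{r\ge1}\frac{\sigma_k(r)}{r^k}$$
*exists, and $e^{-k}\le\gamma_k\le k\cdot k!/k^k$.*

*Proof* For $r'\le r$, intersecting all sets with $[r']$ and shrinking them gives an $(n,r')$-pattern. Discarding rows does not increase the cost either. So $\sigma_k(n,r)$ is nondecreasing in both arguments.

In an $(r,r)$-pattern, let $s_j(i)$ be the number of $a$ with $i\in R_{j,a}$. Since $|R_{j,a}\cap J|\ge|J|-a+1$, each $s_j$ is admissible. The cost is at least $\max_i\prod_js_j(i)$. Taking the geometric mean over $i$ and using Lemma 2.2 gives $\sigma_k(r)\ge\rho^k$. This proves the first claim.

Replace each element of $[r]$ by $t$ copies, and take as row $a\in[tr]$ a subset of size $tr-a+1$ of the enlarged set $R_{j,\lceil a/t\rceil}$. This shows $\sigma_k(tr)\le t^k\sigma_k(r)$. Together with monotonicity, it implies that the limit exists and equals the infimum. Finally, the $k$ cyclic shifts of $[k]$ give $\sigma_k(k)\le k\cdot k!$. □

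### 2.4 Transcendence degree and derivations

Let $F\subseteq K$ be finitely generated subfields of $\mathbb R$. The derivations of $K$ that vanish on $F$ form a $K$-vector space $\operatorname{Der}(K/F)$ of dimension $\operatorname{trdeg}(K/F)$. Their values can be prescribed arbitrarily on any set that is algebraically independent over $F$ [11, Ch. VIII, §5]. Derivations are applied entrywise to vectors, matrices and tensors. We write $\operatorname{trdeg}F$ for $\operatorname{trdeg}(F/\mathbb Q)$.

## 3 The maximal strongly orthogonal rank

In this section we extract a pattern from optimal cores. We first find factor matrices whose rows carry many free parameters. Then we show that these parameters can be assigned to sets which have small intersections at most zeros of the core. A sampling argument removes the small intersections.

### 3.1 Rows with many free parameters

**Lemma 3.1** *There are $X_1,\dots,X_k\in\mathbb R^{\nu\times r}$, with rows $\mathbf x_{j,a}$, such that $\|[\![X_1,\dots,X_k]\!]\|_0\le M_k(n,r)$ and the following holds. For a finitely generated field $F\subseteq\mathbb R$, put*
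$$\Delta_{j,a}(F)=\max\{0,\ r-a-\operatorname{trdeg}(F(\mathbf x_{j,a})/F)\}.$$
*Then, for every $j$ and every such $F$,*
$$\sum_{a=1}^\nu\Delta_{j,a}(F)\le\operatorname{trdeg}F. \tag{3}$$

*Proof* Let $\mathcal V$ be the affine space of $k$-tuples of $\nu\times r$ matrices with ones on the diagonal and zeros below it. Let $\Omega$ consist of those $(V_1,\dots,V_k)\in\mathcal V$ for which some invertible lower triangular matrices $L_j$ satisfy
$$\|[\![L_1V_1,\dots,L_kV_k]\!]\|_0\le M_k(n,r).$$

We claim that $\Omega$ is dense. Fix $(V_j)\in\mathcal V$, and let $D=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^\nu)$. Apply (1) to the matrices $DV_j$, padded with zero rows. This gives $W_j\in\mathbb R^{n\times\nu}$ with orthonormal columns such that $[\![W_1DV_1,\dots,W_kDV_k]\!]$ has at most $M_k(n,r)$ nonzero entries.

Along a sequence $\epsilon\to0$, every $W_j$ converges to a matrix of rank $\nu$. By Gaussian elimination with row pivoting, some $\nu$ rows of this limit, suitably ordered, form a matrix with nonzero leading principal minors. Let $W_j'$ consist of the same rows of $W_j$. For small $\epsilon$ we have $W_j'=L_jN_j$, where $L_j$ is invertible lower triangular and $N_j$ is unit upper triangular and bounded. Thus
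$$W_j'DV_j=(L_jD)\,(D^{-1}N_jD)V_j.$$
The $(a,b)$ entry of $D^{-1}N_jD$ is $\epsilon^{b-a}(N_j)_{ab}$, so this matrix tends to the identity. Selecting rows passes to a subtensor. Hence $((D^{-1}N_jD)V_j)_j$ lies in $\Omega$ and tends to $(V_j)_j$, which proves the claim.

The set $\Omega$ is semialgebraic by the Tarski–Seidenberg theorem, and a dense semialgebraic set has nonempty interior [2]. So $\Omega$ contains a point $(V_j)$ whose entries above the diagonals are algebraically independent. Let $X_j=L_jV_j$ be the corresponding matrices.

Fix $j$ and $F$. Let $\mathbf v_a$ be row $a$ of $V_j$, let $F_a=F(\mathbf v_1,\dots,\mathbf v_a)$, and let $d_a=\operatorname{trdeg}(F_a/F_{a-1})$. Then $d_a\le r-a$ and
$$\sum_ad_a=\operatorname{trdeg}(F_\nu/F)\ge\sum_a(r-a)-\operatorname{trdeg}F.$$
One obtains $\mathbf v_a$ from $\mathbf x_{j,a}$ by clearing its first $a-1$ entries with $\mathbf v_1,\dots,\mathbf v_{a-1}$ and normalizing. Therefore $d_a\le\operatorname{trdeg}(F(\mathbf x_{j,a})/F)$, and so $\Delta_{j,a}(F)\le r-a-d_a$. Summing over $a$ gives (3). □

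### 3.2 Cancellations

The next lemma makes no assumption on the factor matrices. It is the step that uses $k\ge3$.

**Lemma 3.2** (Cancellation Bound) *Let $Y_1,\dots,Y_k\in\mathbb R^{m\times r}$ and $\mathcal C=[\![Y_1,\dots,Y_k]\!]$. Let $K$ be the field generated by all $km$ rows, and let $F_{j,t}$ be the field generated by all rows except row $t$ of $Y_j$. There are sets $T_{j,t}\subseteq[r]$ with $|T_{j,t}|=\operatorname{trdeg}(K/F_{j,t})$ and*
$$\sum_{(t_1,\dots,t_k):\ c_{t_1\dots t_k}=0}|T_{1,t_1}\cap\cdots\cap T_{k,t_k}|\le m^{k-2}\,r\,(m+r). \tag{4}$$

*Proof* Let $P_{j,t}\subseteq K^r$ be the space of derivatives of row $t$ of $Y_j$ under $\operatorname{Der}(K/F_{j,t})$. Such a derivation is determined by its value on that row, so $\dim P_{j,t}=\operatorname{trdeg}(K/F_{j,t})$. Define the sets as follows.

- $T_{1,t}$ is the set of positions of the first nonzero entries of the nonzero vectors in $P_{1,t}$.
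- $T_{2,t}$ is the set of positions of the last nonzero entries of the nonzero vectors in $P_{2,t}$.
- For $j\ge3$, $T_{j,t}$ indexes entries of row $t$ of $Y_j$ that form a transcendence basis of $K/F_{j,t}$. These entries are nonzero.

All these sets have the required sizes.

Fix $t_1$ and $t_4,\dots,t_k$. Let $\mathbf x$ be row $t_1$ of $Y_1$, and let $\mathbf y_b$ and $\mathbf z_c$ be the rows of $Y_2$ and $Y_3$. Let $\mathbf w$ be the entrywise product of the fixed rows of $Y_4,\dots,Y_k$, or the all-ones vector if $k=3$. Let $N$ be the set of $(b,c)$ such that $\mathcal C$ vanishes at $(t_1,b,c,t_4,\dots,t_k)$. Define a linear map $\Phi:K^r\to K^N$ by
$$\Phi(\mathbf p)_{bc}=\sum_ip_i\,y_{b,i}\,z_{c,i}\,w_i.$$

We have $\Phi(\mathbf x)=0$. Applying $\operatorname{Der}(K/F_{1,t_1})$ gives $\Phi(\mathbf p)=0$ for all $\mathbf p\in P_{1,t_1}$. Now apply $\partial\in\operatorname{Der}(K/F_{2,b})$ to the identity $\Phi(\mathbf p)=0$, and put $\mathbf q=\partial\mathbf y_b$. For $(b',c)\in N$ we obtain
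$$-\Phi(\partial\mathbf p)_{b'c}=\begin{cases}\sum_ip_i\,q_i\,z_{c,i}\,w_i&\text{if }b'=b,\\0&\text{otherwise.}\end{cases} \tag{5}$$

Let $I_b=T_{1,t_1}\cap T_{2,b}\cap\bigcap_{j\ge4}T_{j,t_j}$. For $i\in I_b$, choose $\mathbf p$ with its first nonzero entry at $i$, and $\mathbf q$ with its last nonzero entry at $i$. The sum in (5) then reduces to $(p_iq_iw_i)z_{c,i}$, and $p_iq_iw_i\ne0$. Hence each column of the matrix
$$Z_b=(z_{c,i})_{(b,c)\in N,\ i\in I_b},$$
extended by zeros on the coordinates with $b'\ne b$, lies in the image of $\Phi$. For different $b$ these vectors have disjoint supports. Therefore
$$\sum_b\operatorname{rank}Z_b\le r. \tag{6}$$

The entries $z_{c,i}$ with $c\in[m]$ and $i\in T_{3,c}$ are jointly algebraically independent, because those in one row are independent over a field containing all other rows. A rank factorization shows that the entries of $Z_b$ generate a field of transcendence degree at most $(m+r)\operatorname{rank}Z_b$. Consequently,
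$$\sum_{c:\,(b,c)\in N}|I_b\cap T_{3,c}|\le(m+r)\operatorname{rank}Z_b.$$
Sum over $b$ using (6), and then over the $m^{k-2}$ choices of $t_1,t_4,\dots,t_k$. □

### 3.3 Sharp asymptotics

**Theorem 3.3** (Maximal Strongly Orthogonal Rank) *For every $k\ge3$ there is a constant $C_k$ such that, for all $n,r\ge1$ and $\nu=\min\{n,r\}$,*
$$\big(1-C_k\,\nu^{-1/8}\big)\,\sigma_k(n,r)\le M_k(n,r)\le\sigma_k(n,r).$$

*Proof* Write $M=M_k(n,r)$. By Propositions 2.1 and 2.3, it suffices to prove
$$\sigma_k(n,r)\le M+O(\nu^{k-1/8})$$
for large $\nu$, with constants depending only on $k$. If $r>k(n-1)$, then $k$ sets of size at least $r-n+1$ always intersect, so $\sigma_k(n,r)=n^k$. Since $M$ is nondecreasing in $r$, we may assume $r\le k\nu$. Put
$$\ell=\lceil\nu^{1/4}\rceil,\qquad q=\lceil\nu^{3/8}\rceil,\qquad g=\lceil\nu^{5/8}\rceil,\qquad m=\lfloor\nu/\ell\rfloor.$$

*Step 1: sampling rows.* Take $X_1,\dots,X_k$ from Lemma 3.1. Independently for $j\in[k]$ and $t\in[m]$, choose $\alpha_{j,t}$ uniformly in $H_t=\{(t-1)\ell+1,\dots,t\ell\}$. Let row $t$ of $Y_j$ be row $\alpha_{j,t}$ of $X_j$. Let $\mathcal C$, $K$, $F_{j,t}$ and $T_{j,t}$ be as in Lemma 3.2. Each entry of $[\![X_1,\dots,X_k]\!]$ is selected with probability at most $\ell^{-k}$, so
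$$\ell^k\,\mathbb E\|\mathcal C\|_0\le M. \tag{7}$$

With $\delta_{j,t}=\Delta_{j,\alpha_{j,t}}(F_{j,t})$, we have
$$|T_{j,t}|\ge r-t\ell-\delta_{j,t}. \tag{8}$$
The field $F_{j,t}$ does not depend on $\alpha_{j,t}$ and is contained in $K$. Also, $\Delta_{j,a}(F)$ is nondecreasing in $F$. Thus (3) gives
$$\mathbb E\sum_t\delta_{j,t}=\frac1\ell\,\mathbb E\sum_t\sum_{a\in H_t}\Delta_{j,a}(F_{j,t})\le\frac1\ell\,\mathbb E\operatorname{trdeg}K\le\frac{kmr}{\ell}. \tag{9}$$

*Step 2: sampling columns.* Split $[r]$ into $q$ parts of size at most $2r/q$. Let $\varphi:[r]\to[r]$ be constant on each part, with uniform values chosen independently of each other and of Step 1. Put $T'_{j,t}=\varphi^{-1}(T_{j,t})$.

For a fixed $T\subseteq[r]$, the set $\varphi^{-1}(T)$ is nonempty with probability at most $q|T|/r$. Its size has mean $|T|$ and variance at most $r^2/(2q)$.

Let $Z$ be the number of $(t_1,\dots,t_k)\in[m]^k$ with $\bigcap_jT'_{j,t_j}\ne\emptyset$. Preimages commute with intersections, so (4) and (7) give
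$$\ell^k\,\mathbb EZ\le M+\ell^k\,q\,m^{k-2}(m+r)=M+O(\nu^{k-1/8}). \tag{10}$$

Call $(j,t)$ *bad* if $|T'_{j,t}|<r-(t+g)\ell$, and let $\beta$ be the number of bad pairs. By (8), a bad pair has $\delta_{j,t}>g\ell/2$ or $|T_{j,t}|-|T'_{j,t}|>g\ell/2$. Markov's inequality with (9), and Chebyshev's inequality, yield
$$\mathbb E\beta\le km\Big(\frac{2kr}{g\ell^2}+\frac{2r^2}{qg^2\ell^2}\Big)=O(m\,\nu^{-1/8}). \tag{11}$$

*Step 3: building a pattern.* Every $a$ with $(g+1)\ell<a\le\nu$ satisfies $(t+g)\ell<a\le(t+g+1)\ell$ for a unique $t\in[m]$. If $(j,t)$ is not bad, then $|T'_{j,t}|\ge r-a+1$, and we choose $R_{j,a}\subseteq T'_{j,t}$ of size $r-a+1$. Choose all remaining sets arbitrarily, with the prescribed sizes.

At most $(k(g+1)+\beta)\ell$ nonempty sets are chosen arbitrarily, and each contributes at most $\nu^{k-1}$ to the cost. Each $T'_{j,t}$ is used for at most $\ell$ rows. Hence
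$$\sigma_k(n,r)\le\ell^kZ+(k(g+1)+\beta)\,\ell\,\nu^{k-1}.$$
Take expectations, and use (10), (11) and $g\ell=O(\nu^{7/8})$. □

**Corollary 3.4** *Fix $k\ge3$.*

*(i) Uniformly for $n\ge r$, we have $M_k(n,r)=(\gamma_k+o(1))r^k$ as $r\to\infty$.*

*(ii) For fixed $\alpha>0$, the ratio $M_k(n,\lfloor\alpha n\rfloor)/n^k$ tends to $1$ as $n\to\infty$ if and only if $\alpha\ge k$.*

*Proof* Part (i) follows from Proposition 2.3. In (ii), let $r=\lfloor\alpha n\rfloor$. If $\alpha\ge k$, then $\sigma_k(n,r)=n^k$. If $\alpha<k$, split $[r]$ into $k$ parts of size at most $\lceil r/k\rceil$, and let $R_{j,a}$ avoid part $j$ whenever $a>\lceil r/k\rceil$. The cost is at most $n^k-(n-\lceil r/k\rceil)^k$. □

## 4 Exact ranks in high order

When the order is large compared with the rank, there is no error term, and the maximum is attained at every generic tuple.

### 4.1 Balanced permutations

**Lemma 4.1** *Let $r\ge2$, and let $h=\sum_{t=1}^{r-1}c_t\log\frac{t+1}t>0$ with integers $c_t$. Put $w=\sum_t|c_t|$. If $k\ge r+wr(r^2/h+r)$, then $\tau_k(r)\le e^{h^2/8}\,r\rho^k$.*

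The proof is in Appendix B. For $r=2$, take $h=\log2$ and $w=1$. For $r\ge3$, take $h=\eta=\log\frac{r-1}{r-2}-\log\frac r{r-1}$ and $w=2$. In both cases $h^2/8\le\eta/(3r)$, and the condition on $k$ holds for $k\ge2r^5$. Therefore
$$\tau_k(r)\le e^{\eta/(3r)}\,r\rho^k\qquad\text{for }k\ge2r^5. \tag{12}$$

### 4.2 Optimality of QR factorizations

**Theorem 4.2** (Exact Rank) *Let $r\ge2$, $k\ge2r^5$ and $n_j\ge r$ for all $j$. If $(A_1,\dots,A_k)$ is generic, then*
$$\operatorname{rank}_{\rm SO}[\![A_1,\dots,A_k]\!]=\tau_k(r).$$
*For every minimizer in (1), each $U_jA_j$ is upper triangular after a permutation of its rows and columns. Furthermore, $\tau_k(2)=2^{\lfloor k/2\rfloor}+2^{\lceil k/2\rceil}-1$, and for fixed $r\ge3$,*
$$\tau_k(r)=(1+o(1))\,r\,(r!)^{k/r}\qquad\text{as }k\to\infty.$$

*Proof* Take a minimizer and put $X_j=U_jA_j$. Let $S$ be the support of $[\![X_1,\dots,X_k]\!]$, so that $|S|\le\tau_k(r)$. Let $s_j(i)$ be the number of nonzero entries in column $i$ of $X_j$. The support $B_i$ of the $i$-th rank one term has size $\mu_i=\prod_js_j(i)$.

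The Gram matrix of any $t$ columns of $X_j$ has $t(t+1)/2$ algebraically independent entries. Hence $s_j$ is admissible. Call mode $j$ *exceptional* if $s_j$ is not a permutation of $(1,\dots,r)$, and let $E$ be the number of exceptional modes. We show that $E=0$.

Contract the last mode with a vector that is orthogonal to all columns of $X_k$ except the $i$-th. This does not increase the number of nonzero entries, so $|S|\ge\prod_{j<k}s_j(i)$. Taking the geometric mean over $i$ and using Lemma 2.2, we get
$$|S|\ge\rho^{k-1}e^{\eta(E-1)/r}.$$
Comparison with (12) gives $E\le2+2r^3\log r\le r^5$. Thus $k-E\ge r^5$.

In a mode that is not exceptional, $\min\{s_j(i),s_j(i')\}^2\le(1-1/r)s_j(i)s_j(i')$ for $i\ne i'$. It follows that
$$|B_i\cap B_{i'}|\le\theta\sqrt{\mu_i\mu_{i'}},\qquad\text{where }\theta=e^{-(k-E)/(2r)}\le e^{-r^4/2}\le\frac1{3r^4}.$$
A position that lies in exactly one $B_i$ belongs to $S$. By the inequality of arithmetic and geometric means and Lemma 2.2,
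$$|S|\ge(1-r\theta)\sum_i\mu_i\ge(1-r\theta)\,e^{\eta E/r}\,r\rho^k. \tag{13}$$
If $E\ge1$, then (12) and (13) imply $1-y\le e^{-2\eta/(3r)}\le e^{-2y}$ with $y=1/(3r^3)$. This is false for $0<y\le1/2$. So $E=0$.

The matrices $X_j$ now have exactly $kr(r+1)/2$ nonzero entries in total. By genericity, these entries are algebraically independent. Hence no cancellation occurs, and $S=\bigcup_iB_i$.

Order the columns of $X_j$ by support size, and suppose inductively that the first $t-1$ columns are supported in $t-1$ rows. By linear independence, column $t$ has a nonzero entry outside these rows. Its inner products with the earlier columns, together with their Gram matrix, give $\binom t2+t-1$ algebraically independent numbers. The earlier columns have only $\binom t2$ nonzero entries, so column $t$ is nonzero in all these $t-1$ rows. It therefore occupies exactly one new row. This proves triangularity. After reordering rows, $S$ is a union of boxes as in (2), and $|S|\ge\tau_k(r)$.

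For $r=2$, a union in (2) has size $2^u+2^{k-u}-1$ for some $u$, which gives the formula. For $r\ge3$, there are arbitrarily small positive integer combinations of $\log2$ and $\log\frac32$. Lemma 4.1 then gives $\tau_k(r)\le(1+o(1))r\rho^k$. The reverse inequality is (13) with $E=0$. □

The size of a union in (2) depends only on how often each permutation occurs. For fixed $r$, optimal permutations can thus be found in time polynomial in $k$, by applying inclusion–exclusion to at most $(k+1)^{r!}$ candidates. Under the hypotheses of Theorem 4.2, $k$ QR factorizations then give a global minimizer of (1). If the factor matrices are not given, they can be recovered by simultaneous diagonalization [13].

## 5 Third order tensors

### 5.1 Explicit bounds

Put $Q(r)=1^2+2^2+\cdots+r^2$.

**Theorem 5.1** *Let $k=3$ and $n_j\ge r$ for all $j$. Write $r=p_1+p_2+p_3$ with nonnegative integers differing by at most one. If $(A_1,A_2,A_3)$ is generic, then*
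$$\binom r3+3\binom r2+r\le\operatorname{rank}_{\rm SO}[\![A_1,A_2,A_3]\!]\le Q(r)-p_1p_2p_3.$$
*The upper bound holds without genericity, and is at most $16/9$ times the lower bound. For $r=1,2,3$, both bounds equal $1,5,13$, respectively. In particular, $1/6\le\gamma_3\le8/27$.*

*Proof* The lower bound is proved in Appendix C. For the upper bound, split $[r]$ into ordered groups $G_1,G_2,G_3$ of sizes $p_1,p_2,p_3$, with subscripts taken modulo 3. In mode $j$, list $G_j$ in reverse order, then $G_{j-1}$, then $G_{j+1}$. The $t$-th element of $G_1$ has the box
$$[p_1+1-t]\times[p_2+t]\times[p_3+p_2+t],$$
and the other groups are obtained cyclically.

The groups cut each axis into three segments, and hence cut $[r]^3$ into 27 blocks. The union of the boxes meets at most 13 of them. Block $(1,1,1)$ has $p_1p_2p_3$ positions, and block $(1,1,2)$ has $p_1p_2^2$. Blocks $(1,1,3)$, $(1,2,2)$ and $(1,2,3)$ meet only boxes of $G_1$. These boxes cover $p_2\binom{p_1+1}2$, $p_2\binom{p_1+1}2$ and $Q(p_1)$ of their positions, respectively. The other eight blocks are cyclic shifts of the last four. So the union has size at most
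$$p_1p_2p_3+\sum_{j=1}^3\big(p_jp_{j+1}^2+p_{j+1}p_j(p_j+1)+Q(p_j)\big)=Q(r)-p_1p_2p_3.$$
Since $p_1p_2p_3\ge(r^3-3r-2)/27$, this is at most $\frac8{27}(r^3+6r^2-r)$. The lower bound equals $\frac16(r^3+6r^2-r)$. The bounds on $\gamma_3$ follow from Corollary 3.4. □

### 5.2 Examples

**Example 5.2** For sums of two rank one tensors of order three, Table 4 of [8] reports length 5 in every format. By Theorem 5.1, this is optimal for generic factors.

**Example 5.3** For random third order tensors of rank three, Table 12 of [8] reports shortest lengths between 13 and 18, depending on $n$. For $n=3$, every run gave 18. Theorem 5.1 shows that, for every $n\ge3$, length 13 is always achievable and is optimal with probability one.

**Example 5.4** For nonsymmetric fifth order tensors of ranks two and three, the shortest lengths in Table 14 of [8] are 11 and 51. Both are achievable for every such tensor. Indeed, $\tau_5(2)=11$. The boxes with corners $(1,2,3,1,3)$, $(2,3,1,2,2)$ and $(3,1,2,3,1)$ have a union of size $60-10+1=51$. Theorem 4.2 does not cover this order, so we do not claim that these two lengths are optimal.

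## 6 Conclusions

For every fixed order $k\ge3$, the maximal strongly orthogonal rank of tensors of given rank is governed, to leading order, by zero patterns of the factor matrices. For generic tensors with dimensions at least $r$ and order $k\ge2r^5$, triangular patterns are exactly optimal, and no other minimizers exist.

Three questions remain. Theorem 3.3 concerns the maximum, which is attained on an open set, and we have not shown that almost every tensor has the same leading term. The constant $\gamma_k$ is identified by an extremal problem, but we have no closed form for it; the construction in Sect. 5 suggests $\gamma_3=8/27$. Finally, for $n\ge r$ we have proved $M_k(n,r)=\tau_k(r)$ when $k\ge2r^5$, and when $k=3$ and $r\le3$. We do not know whether this identity holds for all $k\ge3$ and all $r$.

## Appendix A. Proof of Lemma 2.2

*Proof* Let $s$ be admissible and not a permutation of $(1,\dots,r)$. It suffices to find an admissible $s'$ with $\prod s_i\ge e^\eta\prod s_i'$. The products are positive integers, so repeating this step must end at a permutation.

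Sort $s$ in nondecreasing order. Admissibility then means that $D_u=\sum_{i\le u}(s_i-i)\ge0$ for all $u$. Let $t$ be the first index with $s_t\ne t$. Then $s_t\ge t+1$ and $D_t\ge1$.

Suppose that $D_u=0$ for some $u>t$, and take the least such $u$. Then $2\le s_t\le s_u\le u-1\le r-1$, so $r\ge3$. If $u<r$, then also $s_{u+1}\ge u+1$. Decrease $s_t$ by one and increase $s_u$ by one. The vector stays sorted and admissible, and its product is divided by
$$\frac{s_t}{s_t-1}\cdot\frac{s_u}{s_u+1}\ge\frac{s_u^2}{s_u^2-1}\ge e^\eta.$$

Otherwise $D_u\ge1$ for all $u\ge t$. If $s_t\le r+1$, decrease $s_t$ by one. If $s_t>r+1$, replace $s$ by $(1,\dots,r)$. In either case the new vector is admissible, and the product is divided by at least $(r+1)/r\ge e^\eta$. □

## Appendix B. Proof of Lemma 4.1

*Proof* Write $k=u+rb$ with $0\le u<r$. Use the identity permutation in $u$ modes, and arrange the other modes in $b$ groups of $r$. In each group, use the rows of a Latin square. Then
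$$\mu_i:=\prod_j\pi_j(i)=\rho^ke^{\delta_i},\qquad\delta_i=u\log(i/\rho).$$
Since $\sum_i\delta_i=0$ and $\delta_i\le r$, we have $\sum_i|\delta_i|\le2r^2$.

Given $i\ne i'$ and $t<r$, a Latin square can be chosen to contain a permutation with $\pi(i)=t$ and $\pi(i')=t+1$. Exchanging these two values transfers the amount $\log\frac{t+1}t$ from $\log\mu_{i'}$ to $\log\mu_i$. Thus $w$ groups suffice to transfer $h$ from any index to any other.

Choose $\mathbf z\in\mathbb Z^r$ with $\sum_iz_i=0$ minimizing $\sum_i(\delta_i+hz_i)^2$. The numbers $\delta_i+hz_i$ have mean zero. Any two of them differ by at most $h$, since otherwise moving one unit would reduce the sum of squares. Hence $|z_i|\le|\delta_i|/h+1$.

Realizing $\mathbf z$ takes $\frac12\sum_i|z_i|\le r^2/h+r$ transfers, and the hypothesis on $k$ provides enough groups. By Hoeffding's lemma [6], a random variable $X$ with mean zero and values in an interval of length $h$ satisfies $\mathbb Ee^X\le e^{h^2/8}$. Therefore
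$$\tau_k(r)\le\rho^k\sum_ie^{\delta_i+hz_i}\le e^{h^2/8}\,r\rho^k.\qquad\square$$

## Appendix C. Proof of the lower bound in Theorem 5.1

*Proof* Take a minimizer in (1), put $X_j=U_jA_j$, and let $s$ be the optimal value. Let $K$ be the field generated by the entries of the $X_j$. All derivations below belong to $\operatorname{Der}(K/\mathbb Q)$.

*Part I: first and second derivatives.* Consider matrices $\Pi_j\in K^{r\times n_j}$ such that each $\Pi_jX_j$ is invertible and the linear map $\partial\mapsto(\Pi_j\,\partial X_j)_{j=1}^3$ has rank at least $3r(r+1)/2$. These conditions are Zariski open. They hold for $\Pi_j=X_j^{\mathsf T}$, because the derivatives of the three Gram matrices can be arbitrary symmetric matrices. So they hold for some rational $\Pi_j$, which we fix. Put
$$Y_j=\Pi_jX_j,\qquad\xi^j(\partial)=Y_j^{-1}\,\partial Y_j.$$
The triples $\xi(\partial)=(\xi^1,\xi^2,\xi^3)$ form a space of dimension at least $3r(r+1)/2$.

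The tensor $\mathcal C=[\![Y_1,Y_2,Y_3]\!]$ is a $K$-linear combination of $s$ rational tensors. Hence all its derivatives lie in one $K$-space of dimension at most $s$. Multiply each derivative by $Y_j^{-1}$ in mode $j$, for $j=1,2,3$. Then $\partial\mathcal C$ becomes
$$[\![\xi^1,I,I]\!]+[\![I,\xi^2,I]\!]+[\![I,I,\xi^3]\!].$$
This is zero only if the $\xi^j$ are diagonal with sum zero. Thus these tensors span a space of dimension at least $3r(r+1)/2-2r=3\binom r2+r$. They all vanish at triples $(a,b,c)$ of distinct indices.

At such a triple, $\partial'\partial\mathcal C$ becomes
$$B(\xi,\zeta)_{abc}=\xi^1_{ac}\zeta^2_{bc}+\xi^1_{ab}\zeta^3_{cb}+\xi^2_{ba}\zeta^3_{ca}+\zeta^1_{ac}\xi^2_{bc}+\zeta^1_{ab}\xi^3_{cb}+\zeta^2_{ba}\xi^3_{ca},$$
where $\xi=\xi(\partial)$ and $\zeta=\xi(\partial')$. Only off-diagonal entries occur here. Let $W$ be the space of off-diagonal parts of the triples $\xi(\partial)$, so that $\dim W\ge3\binom r2$. It remains to prove that $B(W,W)$ spans a space of dimension at least $\binom r3$. For $r\le2$ there is nothing to prove.

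*Part II: lowest terms.* Choose $w_1,w_2\in\mathbb R^r$ whose $2r$ entries are linearly independent over $\mathbb Q$, and let $w_3=-w_1-w_2$. Give the position $(j,a,i)$ of $\xi^j_{ai}$, $a\ne i$, the weight $w_j(a)-w_j(i)$. These weights are distinct. Each product in $B(\xi,\zeta)_{abc}$ has total weight $w_1(a)+w_2(b)+w_3(c)$, which we take as the weight of $(a,b,c)$.

Let $D$ be the set of lowest nonzero positions of the nonzero elements of $W$. Then $|D|=\dim W$. Call two positions in $D$ *linked* if they have the same column, different modes and different rows.

Suppose that $\xi,\zeta\in W$ have linked lowest positions, say $(1,a,c)$ and $(2,b,c)$. Then $(a,b,c)$ is the unique nonzero entry of lowest weight in $B(\xi,\zeta)$. Tensors with different lowest entries are linearly independent, and each triple arises from at most three linked pairs. For $r\ge4$, it therefore suffices to find $3\binom r3$ linked pairs.

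Let $d_i$ be the number of positions of $D$ in column $i$. For distinct $a,b,c\in[r]\setminus\{i\}$, let $x,y,z\in\{0,1\}$ indicate whether $(1,a,i)$, $(2,b,i)$, $(3,c,i)$ belong to $D$. Sum the inequality $xy+xz+yz\ge x+y+z-1$ over all such $(a,b,c)$, and divide by $r-3$. This shows that column $i$ has at least $(r-2)(d_i-r+1)$ linked pairs. The total is at least
$$(r-2)\Big(3\binom r2-r(r-1)\Big)=3\binom r3.$$

*Part III: the case $r=3$.* Suppose that $B$ vanishes on $W\times W$. Then there is no linked pair. A column therefore has at most three positions in $D$, with equality only if they lie in one row and in all three modes. Since $|D|\ge9$,
$$D=\{(j,f(i),i):i,j\in[3]\}$$
for a map $f:[3]\to[3]$ without fixed points. The total weight of $D$ is zero. The same argument with negated weights shows that the set of highest positions also has total weight zero.

Any two complete flags have a common adapted basis. So $W$ has a basis with distinct lowest positions and distinct highest positions. As the two total weights agree, every basis vector has a single nonzero position. Thus $W$ is the coordinate subspace on $D$.

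The map $f$ is not an involution, so there are distinct indices $i$, $a=f(i)$ and $b=f(a)$. Then $\xi^1(\partial)_{bi}=0$ for every $\partial$. Differentiating the definition of $\xi^1$ gives
$$\partial\xi^1(\partial')-\partial'\xi^1(\partial)-\xi^1([\partial,\partial'])=\xi^1(\partial')\xi^1(\partial)-\xi^1(\partial)\xi^1(\partial').$$
Choose $\partial$ and $\partial'$ so that the off-diagonal parts of $\xi^1(\partial)$ and $\xi^1(\partial')$ are the matrix units at $(b,a)$ and $(a,i)$, respectively. The $(b,i)$ entry is then $0$ on the left and $-1$ on the right. This contradiction completes the proof. □
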